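# The Price of Matching Greedy in Fast Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for selecting $\ell$ of $n$ items under a monotone submodular objective are judged in practice by how much of the greedy algorithm's value they retain. We determine how much can be guaranteed on every instance in the value oracle model, when $\ell$ and $n/\ell$ are large. With $cn\ell$ evaluations, for fixed $0<c\le1$, the best fraction achievable by a randomized algorithm tends to $1-(1-c)/e$, and a two-stage procedure attains it. We then weaken the benchmark to the worst greedy run that tolerates a sufficiently small relative error $\eta$ in each step. Retaining any fixed fraction strictly between $1-1/e$ and $1$ of this benchmark takes $\Theta\big(\frac n\eta\log(1+\eta\ell)\big)$ evaluations. Finally, on explicit set cover functions, no algorithm of polynomial work and polylogarithmic depth retains a constant fraction above $1-1/e$ of greedy's value, unless P is contained in non-uniform NC.

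## 1 Introduction

When a data set is too large to use in full, one selects a small, informative part of it. Submodular functions are a standard model of how informative a part is. Let $V$ be a ground set of $n$ items, and write $f(v|S)=f(S+v)-f(S)$. A function $f:2^V\to\mathbb R$ is *submodular* if $f(v|S)\ge f(v|T)$ whenever $S\subseteq T$ and $v\notin T$. Our objectives are also *monotone* (gains are nonnegative) and *normalized* ($f(\emptyset)=0$). The selection problem is

$$\max_{S\subseteq V,\ |S|\le \ell} f(S).\tag{1}$$

The greedy algorithm repeatedly adds an item of largest gain. It uses at most $n\ell$ evaluations and obtains $1-1/e$ of the optimum (Nemhauser et al., 1978). No polynomial number of evaluations guarantees a larger constant (Nemhauser and Wolsey, 1978). On real data, however, greedy is often within a few percent of optimal (Balkanski et al., 2021). A replacement that preserves only the factor $1-1/e$ therefore promises much less than greedy delivers.

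Wei, Iyer and Bilmes (2014) took the greedy solution itself as their standard. Their multi-stage framework combines approximate greedy steps, cheap surrogate functions and pruning. In simulations it retained over 99% of greedy's value at a fraction of the cost of lazy greedy (Minoux, 1978). Their approximation theorem, like those for later fast algorithms, compares the output with the optimum. This leaves the underlying question open: *how much of greedy's value can a faster algorithm retain on every instance?*

**Related Work:** The factor $1-1/e-\epsilon$ can be reached with $O(\frac n\epsilon\log\frac n\epsilon)$ evaluations by decreasing thresholds (Badanidiyuru and Vondrák, 2014), with $O(n\log\frac1\epsilon)$ by sampling (Mirzasoleiman et al., 2015), and with $O(n/\epsilon)$ deterministically (Li et al., 2022). Nearly linear bounds now extend to matroids (Terao, 2026). Peng and Rubinstein (2025) prove a nearly linear lower bound. A recent preprint (arXiv:2612.21633) gives a lower bound for deterministic algorithms that must reach exactly $1-1/e$. All these results measure performance against the optimum.

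A second line of work explains greedy's success through curvature (Conforti and Cornuéjols, 1984), sharpness (Torrico et al., 2020) or random budgets (Rubinstein and Zhao, 2021). It does not determine the cost of reproducing that success. Simulating the greedy set cover algorithm is P-complete (Bongiovanni et al., 1995), but this does not prevent another algorithm from quickly finding a different set that is just as good.

**Our Contributions:** For large $\ell$ and $n/\ell$, we give three results.

1. We find the exact asymptotic trade-off against greedy. A fraction $c$ of the $n\ell$ evaluations buys a fraction $1-(1-c)/e$ of its value. A twofold saving already costs about 18% on some instance. With $o(n\ell)$ evaluations, the comparison with greedy is no better than the comparison with the optimum.
2. We show that the obstruction survives approximate greedy steps. For small per-step error $\eta$, beating the fraction $1-1/e$ by a constant takes $\Theta(\frac n\eta\log(1+\eta\ell))$ evaluations. The factor $1/\eta$ and a logarithm, familiar from threshold methods, are both necessary for this benchmark. For deterministic algorithms we also obtain the leading constant.
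3. We show that the same threshold $1-1/e$ governs efficient parallel algorithms on explicit set cover functions, unless P is contained in non-uniform NC.

The lower bounds concern only the *value* of the output. The algorithm need not imitate greedy in any way.

**Outline:** Section 2 defines the benchmark and the algorithm. Section 3 states the trade-off, and Section 4 constructs the hard functions. Section 5 treats set cover. All proofs are in the Appendix.

## 2 Two-Stage Algorithmic Framework

An algorithm may evaluate $f$ on sets of any size and may use unlimited computation. A bound on its number of evaluations must hold on every run.

**Benchmark:** Let $0<\beta\le1$. A sequence of distinct items $s_1,\dots,s_\ell$, with prefixes $S_i$, is a *$\beta$-greedy run* if

$$f(s_i|S_{i-1})\ge\beta\max_{v\in V} f(v|S_{i-1})\qquad\text{for all } i.$$

In the terminology of Wei et al. (2014), every individual greedy ratio is at most $1/\beta$. Let $G_\beta(f)$ be the smallest value $f(S_\ell)$ of such a run. Thus $G_1$ is the value of exact greedy under the worst tie-breaking. Taking the worst run only strengthens our lower bounds.

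An algorithm *retains a fraction $\rho$ of $G_\beta$* if, for every $f$, it returns a feasible set $S$ with $\mathbb E f(S)\ge\rho\,G_\beta(f)$.

**Two-stage framework:** Our algorithm first makes $J$ accurate sweeps over the data and then finishes cheaply. Wei et al. recommend the opposite order. The sweeps follow Badanidiyuru and Vondrák (2014), except that each one is made to select an item.

**Algorithm 1** SWEEPGREED$(f,\ell,\beta,J,\epsilon)$

1. Set $S\leftarrow\emptyset$ and $u_0\leftarrow\infty$. Whenever $|S|=\ell$, stop and output $S$.
2. For $j=1,\dots,J$:
   - Scan $V\setminus S$, adding each $v$ whose current gain is at least $\beta u_{j-1}$.
   - If an item was added, set $u_j\leftarrow\beta u_{j-1}$.
   - Otherwise add the best item of the scan, and let $u_j$ be its gain.
3. Run a linear-query $(1-1/e-\epsilon)$-approximation on $T\mapsto f(S\cup T)-f(S)$ with budget $\ell-|S|$. Add its output to $S$ and return $S$.

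For step 3 we use the algorithm of Mirzasoleiman et al. (2015), whose guarantee holds in expectation, or the deterministic algorithm of Li et al. (2022).

**Lemma 1.** *Every selection in step 2 is $\beta$-greedy. A completed sweep $j$ selects an item of gain at least $u_j$, leaves all gains at most $u_j$, and satisfies $u_j\le\beta u_{j-1}$.*

## 3 Analysis

**Retention curve:** For $1\le J\le\ell$, define

$$W_J=\sum_{j=0}^{J-1}\beta^{-j},\qquad R(J,\beta)=1-\frac1e\cdot\frac{\ell-J}{\ell-J+W_J}.\tag2$$

In units of the last threshold, the sweeps collect at least $W_J$ and leave at most $\ell-J$ to be gained. The second stage loses about $1/e$ of that remainder.

**Theorem 1.** *For all $\beta\in(0,1]$, $1\le J\le\ell\le n$ and $\epsilon\in(0,1/2)$, SWEEPGREED retains a fraction $R(J,\beta)-\epsilon$ of $G_\beta$. It uses $Jn+O(n\log\frac1\epsilon)$ evaluations, or $Jn+O(n/\epsilon)$ in its deterministic form.*

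Our main result is a converse.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $\eta_0>0$ and $C$ with the following property. Let $\ell\ge C$, $n\ge C\ell$, $1-\eta_0\le\beta\le1$ and $1\le J\le\ell$. None of the following retains more than a fraction $R(J,\beta)+\epsilon$ of $G_\beta$:*

- *(a) when $\beta=1$, a randomized algorithm with $(1-\epsilon)Jn$ evaluations;*
- *(b) a deterministic algorithm with $(1-\epsilon)Jn$ evaluations;*
- *(c) a randomized algorithm with $Jn/3$ evaluations.*

*Part (a) holds even if the algorithm also receives $n^{10}$ free evaluations of a submodular surrogate $\hat f$ that is promised to satisfy $\hat f(v|S)\le f(v|S)\le(1+\epsilon)\hat f(v|S)$ for all $v$ and $S$.*

For exact greedy, $W_J=J$ and the curve is a straight line.

**Corollary 1.** *Fix $c\in(0,1]$. As $\ell\to\infty$ and $n/\ell\to\infty$, the best fraction of $G_1$ that a randomized algorithm retains with $cn\ell$ evaluations tends to*

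$$1-\frac{1-c}{e}.$$

**Approximate greedy:** Write $\beta=1-\eta$. Let $J^*=\ln(1+\eta\ell)/\eta$, with $J^*=\ell$ when $\eta=0$.

**Corollary 2.** *Fix $\epsilon\in(0,1/10)$ and $\rho\in[1-1/e+\epsilon,\,1-\epsilon]$. Let $\eta$ be sufficiently small, and $\ell$ and $n/\ell$ sufficiently large, in terms of $\epsilon$. Then $\Theta_\epsilon(nJ^*)$ evaluations are necessary and sufficient to retain a fraction $\rho$ of $G_{1-\eta}$, with or without randomization.*

In particular, a small constant error per step still leaves a cost of $\Theta(n\log\ell)$. By contrast, $O_\epsilon(n)$ evaluations retain $1-1/e-\epsilon$.

## 4 Hard Target Functions

We plant a good set $O$ that cannot be found by a direct search. We then add a *lock*, which is a hidden chain of sets that greedy follows into $O$. Each link of the chain costs on the order of $n$ evaluations to discover.

There are two difficulties. For $\beta<1$, the correct item must win by a relative margin at all $\ell$ steps. A lock pays for this margin with geometrically decreasing gains, so it cannot be used throughout. For $\beta=1$, a recognizable correct item would be found after about $n/2$ trials, which would lose the sharp constant. Lemma 2 resolves the first difficulty, and the graded lock below resolves the second.

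**Parameters:** Fix $0<\gamma\le10^{-3}$. Let $\ell\ge C$ and $n\ge C\ell$, where $C$ is sufficiently large in terms of $\gamma$. Put $t_0=\lceil30\log_2\ell\rceil$, assume $3t_0/\gamma\le J\le\ell$, and set

$$k=\lfloor(1-3\gamma)J\rfloor,\qquad b=\ell-k,\qquad K=k+2t_0.$$

For large $C$ we have $t_0\le\gamma^2\ell$ and $\ell\le\gamma n$. Also $b\ge3\gamma\ell$, so $K<\ell$. Split $V$ into $V_1$ and $V_2$, with $|V_2|=\lceil\gamma n\rceil$. Let $O=\{o_1,\dots,o_b\}$ be a uniformly random ordered subset of $V_2$. Finally, fix a margin $\mu\in(0,\gamma]$.

**Planted function:** We superpose variants of the functions of Nemhauser and Wolsey (1978) at logarithmically many scales. Once greedy holds $2t_0$ items of $O$, each scale guides it to the next.

**Lemma 2.** *There is a normalized monotone submodular function $M$ on $V_2$, together with a nondecreasing sequence $M^0$ and a number $1\le\Gamma\le(1-\mu)^{-(t_0-1)}$, with the following properties. The sequence $M^0$ and the values $\Gamma$ and $M(O)$ do not depend on $O$.*

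- *(i) Every singleton has value $\Gamma$, and the increments of $M^0$ are at most $\Gamma$.*
- *(ii) At $S\subsetneq O$, every item of $O\setminus S$ has maximal gain. If $|S|\ge2t_0$, this gain is positive and at least $1+\mu$ times the gain of any item outside $O$.*
- *(iii) $M(O)\ge(1-2\gamma)b$, $\ M(V_2)\le(1+40\gamma)b$, and $M^0(b)\le(1-1/e+41\gamma)b$.*
- *(iv) For every fixed $S\subseteq V_2$, $\ \Pr_O[M(S)\ne M^0(|S|)]\le n^{-14}$.*

**Locks:** A lock consists of a chain $\emptyset=P_0\subset P_1\subset\dots\subset P_K$ with $|P_j|=j$, and a function $r:2^V\to[0,1]$. The first $k$ items lie in $V_1$, and $P_{k+j}=P_k\cup\{o_1,\dots,o_j\}$. We use two kinds.

- In a *marked lock*, $r$ is the indicator of $\{P_0,\dots,P_K\}$.
- In a *graded lock*, we draw an independent uniform $U_S\in(0,1)$ for each $S\subseteq V_1$ with $1\le|S|\le k$, and set $r(S)=U_S/2$. For $j\le k$, the set $P_j$ is the one-item extension of $P_{j-1}$ in $V_1$ with the largest $U$. We set $r(P_j)=1/2$ for $k<j\le K$, and $r=0$ elsewhere.

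Hidden paths are a classical device for query lower bounds (Aldous, 1983). Hidden layers play a similar role for adaptivity (Balkanski and Singer, 2018).

To make the lock submodular we add a concave function of $|S|$, in the spirit of Narasimhan and Bilmes (2005). Define

$$g_j=\Gamma(1-\mu)^{-(K+2-j)^+}-\Gamma\quad(j\ge1),\qquad \delta_j=g_{j+1}-g_{j+2}\quad(j\ge0).$$

The sequence $\delta_j$ is nonincreasing and vanishes for $j>K$. Moreover,

$$\delta_j=\mu(\Gamma+g_{j+1})\qquad(0\le j\le K).\tag3$$

The target function is $f=B+D$, where

$$B(S)=\Gamma\min\{|S\cap V_1|,k\}+M(S\cap V_2),$$

$$D(S)=\sum_{j=1}^{|S|}g_j+\delta_{|S|}\,r(S)-\delta_0\,r(\emptyset).$$

Note that $D(S)=D(V)$ whenever $|S|>K$. Put $A=\Gamma k+D(V)$.

**Lemma 3.** *The function $f$ is normalized, monotone and submodular. Suppose that the lock is marked and $\beta(1+\mu)>1$, or that it is graded and $\beta=1$. Then every $\beta$-greedy run ends in $P_k\cup O$, so $G_\beta(f)=A+M(O)$. Furthermore,*

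$$k\le A\le\sum_{i=1}^{k+3t_0}(1-\mu)^{-i}.$$

The last lemma says that $P_k$ is hard to find.

**Lemma 4.** *Let $20\gamma\le\epsilon<1$. Suppose a deterministic procedure adaptively names sets $T_1,\dots,T_Q\subseteq V$, and learns only the values $r(T_i)$ for those $T_i\subseteq V_1$. Let $p_i=\Pr[T_i\cap V_1=P_k]$.*

- *(a) If $Q\le(1-\epsilon)Jn+1$ and the lock is graded, then $p_i\le2e^{-\gamma^2k/8}$ for all $i$.*
- *(b) If $Q\le(1-\epsilon)Jn+1$, there is a fixed chain $P_1,\dots,P_k$ whose marked lock gives $p_i=0$ for all $i$.*
- *(c) If $Q\le Jn/3+1$ and the lock is marked with a uniformly random chain, then $p_i\le0.95^k$ for all $i$.*

## 5 Instantiation with Real-World Submodular Functions

The functions of Section 4 are given by an oracle. The same threshold appears for an explicit class when the speed-up sought is parallel.

**Set cover function:** Each item is a listed subset of a finite universe, and $f(S)$ is the size of the union. This is also a facility location function with 0/1 similarities. Randomized algorithms of polynomial work and polylogarithmic depth obtain $1-1/e-\epsilon$ of the optimum (Chierichetti et al., 2010; Blelloch et al., 2011), and hence of greedy's value.

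**Theorem 3.** *Fix $\epsilon>0$. Suppose a randomized algorithm of polynomial work and polylogarithmic depth retains a fraction $1-1/e+\epsilon$ of $G_1$ on all explicit set cover instances of Problem (1). Then every language in P has circuits of polynomial size and polylogarithmic depth.*

Here the lock is a Boolean circuit. Greedy spends a small part of its budget computing a probabilistically checkable proof. That proof then directs it to a perfect cover in a set system of the kind introduced by Feige (1998).

## 6 Discussion

Our results do not conflict with the observed accuracy of fast methods. They show that a guarantee of such accuracy must use more than monotonicity and submodularity. By Theorem 2(a), a surrogate with small constant relative error in every gain is not enough.

Several questions remain. For randomized algorithms and $\beta<1$, our bounds differ by a factor of three in the evaluation budget. We have not determined the curve when $\beta$ is far from $1$ or when $n/\ell$ is small. Our benchmark bounds every individual greedy ratio, and a benchmark that bounds only their harmonic mean may be cheaper to match. Finally, the sequential time needed to match greedy on explicit facility location instances is open.

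## References

D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

E. Balkanski, S. Qian, and Y. Singer. Instance specific approximations for submodular maximization. In *ICML*, 2021.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Computing*, 2006.

G. Blelloch, R. Peng, and K. Tangwongsan. Linear-work greedy parallel approximate set cover and variants. In *SPAA*, 2011.

G. Bongiovanni, P. Crescenzi, and S. De Agostino. MAX SAT and MIN SET COVER approximation algorithms are P-complete. *Parallel Processing Letters*, 1995.

L. Chen and R. Williams. Stronger connections between circuit analysis and circuit lower bounds, via PCPs of proximity. In *CCC*, 2019.

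F. Chierichetti, R. Kumar, and A. Tomkins. Max-cover in Map-Reduce. In *WWW*, 2010.

M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics*, 1984.

S. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 1985.

*Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization.* arXiv:2612.21633, 2026.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.

B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015.

M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *UAI*, 2005.

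G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. 2025.

R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.

A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. arXiv:2102.05782, 2021.

T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

A. Torrico, M. Singh, and S. Pokutta. On the unreasonable effectiveness of the greedy algorithm: Greedy adapts to sharpness. arXiv:2002.04063, 2020.

K. Wei, R. Iyer, and J. Bilmes. Fast multi-stage submodular maximization. In *ICML*, 2014.

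## Appendix

### Proof of Lemma 1

By induction, all gains are at most $u_{j-1}$ when sweep $j$ begins, and submodularity keeps them so. An item that passes the threshold is therefore a $\beta$-greedy choice. Every rejected item has gain below $\beta u_{j-1}$ from then on. This proves the claims when some item passes.

If no item passes, $S$ is unchanged during the scan. The best item is then an exact greedy choice. Its gain $u_j<\beta u_{j-1}$ bounds all later gains. ∎

### Proof of Theorem 1

Each sweep uses at most $n$ evaluations. If step 2 fills the budget, its output is a $\beta$-greedy run and we are done.

Otherwise let $S$ be the set after step 2, and let $X$ be the largest increase obtainable with $\ell-|S|$ further items. Lemma 1 gives $f(S)\ge W_Ju_J$ and $X\le(\ell-J)u_J$. Hence

$$X\le\frac{\ell-J}{\ell-J+W_J}\,\big(f(S)+X\big).$$

Completing $S$ greedily gives a $\beta$-greedy run, so $G_\beta\le f(S)+X$. The output has expected value at least

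$$f(S)+(1-1/e-\epsilon)X\ \ge\ (R(J,\beta)-\epsilon)\big(f(S)+X\big).\qquad∎$$

### Proof of Lemma 2

**One scale.** Let $L=\lceil\ln(2/\gamma)\rceil$. Take positive integers $t,d$ with $\gamma d\le t\le d/4$, and put $q=1-1/d$. For $S\subseteq V_2$ with $o=|S\cap O|$ and $a=|S\setminus O|$, define

$$h(S)=d-\big(d-(o-t)^+\big)^+q^{\,a+\min(o,t)},\qquad H_{t,d}(S)=\min\{h(S),\ d(1-q^{Ld})\}.$$

Under $h$, the gains of a new item in $O$ and of a new item outside $O$ are, respectively,

$$q^{\,a+\min(o,t)}\,\mathbf 1[o<t+d]\qquad\text{and}\qquad q^{\,a+\min(o,t)}\Big(1-\frac{(o-t)^+}{d}\Big)^+.\tag4$$

Both are nonnegative and nonincreasing in $a$ and $o$, and the first is at least the second. So $h$ is normalized, monotone and submodular, singletons have value $1$, and items of $O$ have maximal gain. Truncation preserves these properties. We need three more.

*(H1)* $H_{t,d}(S)=d(1-q^{\min(|S|,Ld)})$ unless both $|S|<Ld$ and $o>t$.

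This is immediate if $o\le t$. If $|S|\ge Ld$, the inequality $(1-x/d)^+\le q^x$ for integers $x\ge0$ gives $h(S)\ge d(1-q^{|S|})$, so the cap is attained.

*(H2)* $H_{t,d}=h$ on sets of size at most $d$.

By (4), such a set has $h\le d-tq^t$. We have $tq^t\ge\gamma d\cdot\frac34\ge de^{-L}\ge dq^{Ld}$, so the cap is not exceeded.

*(H3)* All gains vanish once $o\ge t+d$. This follows from (4).

**All scales.** Let $t_i=2^it_0$, and let $m\ge0$ be the largest index with $2t_m<b$. Put $\lambda=1+8\mu$ and $w_i=8\mu\lambda^{m-i}$, and define

$$M=H_{\lceil\gamma b\rceil,\,b}+\sum_{i=0}^m w_iH_{t_i,\,4t_i}.$$

Obtain $M^0$ by replacing each term with the expression in (H1). Since $1+\sum_{j\ge i}w_j=\lambda^{m-i+1}$, property (i) holds with $\Gamma=\lambda^{m+1}$. The bound on $\Gamma$ follows from $\lambda\le(1-\mu)^{-8}$ and $8(m+1)\le8\log_2\ell\le t_0-1$.

For (ii), items of $O$ have maximal gain in every term. If $|S|\ge2t_0$, choose $i\le m$ with $2t_i\le|S|<4t_i$. By (4) and (H2), term $i$ favors an item of $O$ over an outside item by at least

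$$w_i\cdot\tfrac14\cdot\tfrac34=\tfrac32\mu\lambda^{m-i}\ge\mu\lambda^{m-i+2}.$$

By (H3), the terms $j\le i-2$ contribute no gain. So every gain is at most $\lambda^{m-i+2}$, and (ii) follows.

For (iii), (H2) gives $M(O)\ge b-\lceil\gamma b\rceil\ge(1-2\gamma)b$. The first term never exceeds $b$. The other terms total at most

$$\sum_{i=0}^m4t_iw_i\le16\mu b\sum_{j\ge0}(\lambda/2)^j\le40\gamma b.$$

Together with $(1-1/b)^b\ge1/e-\gamma$, this gives the two upper bounds.

For (iv), put $C_1=eL/\gamma^2$ and $x=n/(C_1\ell)$. Taking $C\ge2C_1$ gives $x\ge2$ and $n\le x^{\log_2(2C_1\ell)}\le x^{2\log_2\ell}$. Every term has $t\ge t_0$. For $|S|<Ld$,

$$\Pr[o>t]\le\binom{Ld}{t}\Big(\frac b{|V_2|}\Big)^t\le x^{-t}\le n^{-15}.$$

There are at most $n$ terms, so (H1) and a union bound finish the proof. ∎

### Proof of Lemma 3

The function $B$ is normalized, monotone and submodular, and $D(\emptyset)=0$. If $|S|=j$, every gain of $D$ at $S$ is at least $g_{j+1}-\delta_j=g_{j+2}\ge0$. For distinct $u,v\notin S$,

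$$D(u|S)-D(u|S+v)=\delta_j-\delta_jr(S)-\delta_{j+2}r(S+u+v)+\delta_{j+1}\big(r(S+u)+r(S+v)\big).$$

This is nonnegative if $r(S)+r(S+u+v)\le1$, which always holds for a graded lock. In the remaining case, $S$ and $S+u+v$ both lie on a marked chain. Then so does one of the two intermediate sets, and the expression equals $\delta_{j+1}-\delta_{j+2}\ge0$. So $D$ is submodular.

Suppose a run has reached $P_{j-1}$ with $j\le K$. The next chain item has maximal $B$-gain. Indeed, for $j\le k$ all $B$-gains equal $\Gamma$. For $j>k$, items of $V_1$ have $B$-gain zero and Lemma 2(ii) applies.

- In a graded lock, the chain item almost surely has strictly the largest $D$-gain, so exact greedy takes it.
- In a marked lock, every other item has $D$-gain $g_j-\delta_{j-1}=g_{j+1}$, and thus total gain at most $\Gamma+g_{j+1}$. The chain item gains at least $\delta_j>0$ more. By (3) and $\beta(1+\mu)>1$, it is the only $\beta$-greedy choice.

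So the run reaches $P_K$. From there on, the $D$-gains are the same for all items, and for a marked lock they are zero. By Lemma 2(ii), the run takes only items of $O$ and ends in $P_k\cup O$.

Finally, $A\ge\Gamma k\ge k$, and

$$A\le\sum_{j=1}^{K+1}(\Gamma+g_j)=\Gamma\sum_{i=1}^{K+1}(1-\mu)^{-i}\le\sum_{i=1}^{k+3t_0}(1-\mu)^{-i}.\qquad∎$$

### Proof of Lemma 4

We use the bounds $k-1\ge(1-4\gamma)J$ and $|V_1|-k\ge(1-3\gamma)n$.

For (a) and (c), fix $i$ and extend the procedure as follows. If $T=T_i\cap V_1$ has size $k$, build a chain $C_1\subset\dots\subset C_k$ inside $T$ by always taking the one-item extension with the largest $r$. Otherwise, fail. This costs at most $k^2\le\gamma kn$ further queries. If $T=P_k$, it recovers the true chain. It therefore suffices to bound the probability of outputting the true chain with $Q'=Q+k^2$ queries.

**(a)** Here $Q'\le(1-\epsilon+7\gamma)kn$. The set $C_{j-1}$ has $N_j=|V_1|-j+1$ one-item extensions in $V_1$. Let $y_j\in[0,1]$ be the fraction of them that were never queried. Extensions at different levels have different sizes, so

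$$\sum_{j=1}^ky_j\ge\frac{(1-3\gamma)kn-Q'}{n}\ge\gamma k.$$

Each $C_j$ has been queried, so the transcript determines $x_j=-N_j\ln U_{C_j}$. Given the transcript, the unqueried values are still independent and uniform. The conditional probability that the output is the true chain is therefore at most

$$\prod_jU_{C_j}^{\,y_jN_j}=\exp\Big(-\sum_jx_jy_j\Big).$$

Call a chain *typical* if at most $\gamma k/2$ of its values $x_j$ are below $\gamma/4$. For a typical output, $\sum_jx_jy_j\ge\gamma^2k/8$. So the probability of outputting a chain that is both typical and true is at most $e^{-\gamma^2k/8}$.

On the true chain, $U_{P_j}$ is the maximum of $N_j$ fresh uniform values. Its values $x_j$ are thus independent standard exponentials, each below $\gamma/4$ with probability at most $\gamma/4$. By Hoeffding's inequality, the true chain is atypical with probability at most $e^{-\gamma^2k/8}$. Adding the two bounds proves (a).

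**(c)** We may assume that no query is empty or repeated. The extended procedure is then a binary decision tree of depth at most $Q'$, with at most $k$ answers equal to $1$ on each feasible path. It has at most $\sum_{j\le k}\binom{Q'}j\le(eQ'/k)^k$ feasible leaves, and each leaf outputs at most one chain.

There are at least $((1-3\gamma)n)^k$ equally likely chains, and $Q'\le(1/3+4\gamma)kn$. The success probability is at most

$$\Big(\frac{e(1/3+4\gamma)}{1-3\gamma}\Big)^k\le0.95^k.$$

**(b)** Divide the queries into phases of length $s=\lfloor(1-4\gamma)n\rfloor$. Since $Q\le(k-1)s$, only phases $1,\dots,k-1$ can be nonempty.

We choose the chain during the run. In phase $j$, answer $1$ exactly on $P_0,\dots,P_{j-1}$. At the end of phase $j\le k$, choose $P_j$ uniformly among the extensions of $P_{j-1}$ in $V_1$ that were not queried in this phase. There are at least $\gamma n$ of them.

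Consider a set $T_i$ named in phase $j$, with $|T_i\cap V_1|=j-1+h\le k$ and $h\ge2$. The probability that $T_i\cap V_1$ later becomes a chain set is at most $h!/(\gamma n)^h\le2/(\gamma n)^2$. Since $Q\le\ell n$, these probabilities sum to at most $2\ell/(\gamma^2n)<1$.

Fix an outcome in which none of these events occurs. Every answer agrees with the resulting marked lock, so the procedure makes the same run on that lock. No $T_i\cap V_1$ equals $P_k$, because a set of size $k$ named in a phase $j\le k-1$ has $h\ge2$. ∎

### Proof of Theorem 2

Let $\gamma$ be a sufficiently small constant multiple of $\epsilon$. All constants in $O(\gamma)$ below are absolute.

**Small $J$.** Let $J_0=\lceil3t_0/\gamma\rceil=O(\gamma^{-1}\log\ell)$. For small $\eta_0$ and large $C$, we have $W_{J_0}\le J_0\sqrt\ell\le\gamma\ell$. Hence $R(J_0,\beta)\le1-1/e+\gamma\le R(J,\beta)+\gamma$ for every $J$. The case $J<J_0$ thus follows from the case $J=J_0$, and we assume $J\ge J_0$.

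**The margin.** Our parameters satisfy $(1+\gamma)(k+3t_0)\le J-1$.

If $\beta=1-\eta<1$, set $1-\mu=\beta^{1+\gamma}$. Then $\mu=(1+\gamma)\eta+O(\eta^2)$, so $\mu\le\gamma$ and $\beta(1+\mu)>1$ for small $\eta_0$. By Lemma 3,

$$A\le\sum_{i=1}^{k+3t_0}\beta^{-\lceil(1+\gamma)i\rceil}\le W_J,$$

because the integers $\lceil(1+\gamma)i\rceil$ are distinct and at most $J-1$. If $\beta=1$, take $\mu\in(0,\gamma]$ small enough that $A\le J=W_J$.

**The reference run.** Fix the algorithm's random bits. By monotonicity we may assume that its output has size $\ell$. We count the output as one more query, so there are $Q\le Jn$ queries in all.

Let $f^0$ be obtained from $f$ by replacing $M$ with $M^0$ and setting $r(P_j)=0$ for $j>k$. Run the algorithm on $f^0$, enforcing its budget. This *reference run* is independent of $O$, and it is a procedure of the kind in Lemma 4. For each part of the theorem, choose the lock as in the same part of that lemma.

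The run on $f$ equals the reference run unless some reference query $T_i$ is of one of two types.

1. $M(T_i\cap V_2)\ne M^0(|T_i\cap V_2|)$. By Lemma 2(iv), the total probability is at most $Qn^{-14}\le\gamma$.
2. $T_i=P_{k+j}$ for some $1\le j\le2t_0$. This requires $T_i\cap V_1=P_k$. Given the reference run, $T_i\cap V_2$ is such a prefix of $O$ with probability at most $1/|V_2|$. The total probability is therefore at most $(J/\gamma)\max_ip_i$. By Lemma 4 this is at most $\gamma$, since $k\ge J/2$ and $J\ge J_0$ is large.

**The value.** Suppose neither type occurs, and let $S$ be the output. Since $|S|=\ell>K$ and the increments of $M^0$ are at most $\Gamma$, we have $f(S)=f^0(S)\le A+M^0(b)$. By Lemmas 2 and 3,

$$\frac{f(S)}{G_\beta(f)}\le\frac{A+(1-1/e+41\gamma)b}{A+(1-2\gamma)b}\le1-\frac1e\cdot\frac b{A+b}+O(\gamma)\le R(J,\beta)+O(\gamma).$$

The last step uses $A\le W_J$ and $b\ge\ell-J$.

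In every case $f(S)\le f(V)\le A+(1+40\gamma)b\le2G_\beta(f)$. So the expected ratio is at most $R(J,\beta)+O(\gamma)$. In (a) and (c), the distribution of $f$ does not depend on the algorithm's random bits, and we may average over them. In (b) there are no random bits. In each case some $f$ has expected ratio at most $R(J,\beta)+\epsilon$.

**The surrogate.** For the last claim, use $\hat f(S)=B(S)+\gamma|S|$ and the target $\hat f+D$. The modular term does not change exact greedy. It changes the ratios by $O(\gamma)$, because $A+b\ge\ell$.

The gains of $D$ tend to zero with $\mu$. Choose $\mu$ so that they are at most $\epsilon\gamma$, which gives the promised inequalities. Surrogate queries do not involve $r$, so they can only be of the first type. They add at most $n^{10}n^{-14}$ to the failure probability. ∎

### Proof of Corollary 1

We have $R(J,1)=1-(1-J/\ell)/e$. For achievability, apply Theorem 1 with $J=\lfloor c\ell\rfloor-O(\log\frac1\epsilon)$. For the converse with $c<1$, take $\epsilon\le1-c$ and apply Theorem 2(a) with $J=\lceil c\ell/(1-\epsilon)\rceil$. Then let $\epsilon\to0$. For $c=1$, no algorithm retains more than $1$, since greedy is optimal on modular functions. ∎

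### Proof of Corollary 2

Assume $0<\eta\le1/2$. The inequalities for $\eta=0$ follow by continuity. Since $J^*$ decreases in $\eta$, we have $J^*\ge2/\epsilon$ for large $\ell$.

For the upper bound, take $J=\min\{\ell,\lceil2J^*/\epsilon\rceil\}$. Either $J=\ell$, or

$$W_J\ge\frac{e^{\eta J/2}-1}{\eta}\ge\frac{(1+\eta\ell)^{1/\epsilon}-1}{\eta}\ge\frac\ell\epsilon.$$

In both cases $R(J,\beta)\ge1-\epsilon/e$. Apply the deterministic form of Theorem 1 with $\epsilon/2$.

For the lower bound, take $J=\lfloor\epsilon J^*\rfloor$. Since $1/\beta\le1+2\eta$,

$$W_J\le\frac{e^{2\eta J}-1}{2\eta}\le\frac{(1+\eta\ell)^{2\epsilon}-1}{2\eta}\le\epsilon\ell.$$

Hence $R(J,\beta)\le1-1/e+\epsilon/e$. By Theorem 2(c) with $\epsilon/2$, an algorithm with $Jn/3$ evaluations retains less than $1-1/e+\epsilon$. ∎

### Proof of Theorem 3

Let $\mathcal L\in\mathrm P$, let $z$ be an input, and let $\gamma$ be a small constant multiple of $\epsilon$. Call a circuit family *shallow* if it has polynomial size and polylogarithmic depth. Uniformity is not required.

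**Label cover.** We use PCPs of proximity (Ben-Sasson et al., 2006), in the three-query form stated by Chen and Williams (2019). For every $\theta>0$ there are $\theta'>0$ and a polynomial-time map from circuits $\Phi$ to 3-CNF formulas $\psi(u,u')$ with two properties.

- If $\Phi(u)=1$, a satisfying $u'$ can be computed in polynomial time.
- If $u$ has relative distance at least $\theta$ from every string accepted by $\Phi$, every $u'$ violates at least a $\theta'$ fraction of the clauses.

Fix a linear code of constant rate and relative distance, and let $\Phi$ accept exactly the encodings of members of $\mathcal L$ of length $|z|$. The formula $\psi$ depends only on $|z|$. Substituting the encoding of $z$ for $u$ requires only parities.

Next make the formula regular and form its clause–variable game (Feige, 1998, Section 2). Repeat the game a constant number of times (Raz, 1998). These steps only count, copy and connect variables in fixed patterns, so shallow circuits can perform them. They also transform satisfying assignments efficiently.

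For any constant $\delta>0$, the result is a simple biregular graph on $X\cup Y$, with constant-size alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ on each edge. An edge is satisfied if $\pi_{xy}$ sends the label of $x$ to the label of $y$.

- If $z\notin\mathcal L$, every labeling satisfies at most a $\delta$ fraction of the edges.
- If $z\in\mathcal L$, a polynomial-size circuit computes from $z$ a labeling that satisfies every edge.

Write that circuit as NOR gates $1,\dots,N$ in topological order, with $z$ wired in. A gate with no inputs has value $1$. For each pair $(x,\sigma)$, include an output gate that has value $0$ exactly when the computed label of $x$ is $\sigma$. Replace the graph by disjoint copies, all sharing these gates, so that $N\le\gamma|X|$. Both properties above are preserved.

**Main sets.** We use polynomially bounded integer weights, which can be removed by duplicating elements. Let $\Delta$ be a large constant. Following Feige (1998), the *main elements* are the tuples $(y,x_1,\dots,x_\Delta,\chi)$, where the $x_i$ are neighbors of $y$ and $\chi:\Sigma_Y\to\{1,\dots,\Delta\}$. They all have the same weight. The *main set* $E_{x,\sigma}$ contains a tuple if $x_i=x$ and $\chi(\pi_{xy}(\sigma))=i$ for some $i$.

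By biregularity, each main set contains a $1/|X|$ fraction of the tuples. Let $w$ be the weight of this fraction. A labeling that satisfies every edge gives $|X|$ main sets that cover all tuples. These sets are therefore disjoint.

**Gate sets.** We simulate the circuit by the standard technique for greedy algorithms (Cook, 1985). Gate $i$ has two sets, $F_i^0$ and $F_i^1$. We add the following elements.

- Each wire between gates $i$ and $j$ is an element of weight $2$ shared by $F_i^1$ and $F_j^1$.
- Each main set shares a further wire element of weight $2$ with the set $F^1$ of its output gate.
- Let $\omega_i$ be the total wire weight in $F_i^1$. Then $F_i^0$ has a private element of weight $\omega_i$, and $F_i^1$ has one of weight $1$.
- Let $Z=\max_i\omega_i+3$. The sets $F_i^0$ and $F_i^1$ share an element of weight $w+(N+1-i)Z$.

Scale the main weights so that $w\ge(N+2)Z$. The added elements then weigh at most $2Nw\le2\gamma w|X|$ in total. The budget is $\ell=N+|X|$. Shallow circuits can build this instance from $z$.

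**Greedy when $z\in\mathcal L$.** We claim that in step $i\le N$ greedy takes $F_i^a$, where $a$ is the value of gate $i$. Assume this for the earlier steps. The shared element of gate $i$ makes its two sets better than all others. Beyond that element, $F_i^0$ gains $\omega_i$, while $F_i^1$ gains $\omega_i+1$ minus twice the number of true inputs. So $F_i^1$ wins exactly when no input is true, which proves the claim.

After $N$ steps, the main sets of the satisfying labeling have gain $w+2$, and all other sets have gain at most $w$. The former are disjoint, so greedy takes all of them. Hence $G_1\ge w|X|$.

**All solutions when $z\notin\mathcal L$.** Given a feasible solution, let $L_x$ be the set of labels $\sigma$ for which $E_{x,\sigma}$ is chosen. The average of $|L_x|$ is at most $1+\gamma$. Draw $(y,x_1,\dots,x_\Delta)$ uniformly, and let $\tau$ be a large constant. By Markov's inequality, some $|L_{x_i}|$ exceeds $\tau$ with probability at most $2\Delta/\tau$.

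For $i\ne j$, let $p$ be the probability that $L_{x_i}$ and $L_{x_j}$ both have size at most $\tau$ and their projections to $y$ intersect. Label each $x$ uniformly from $L_x$, or arbitrarily if $L_x$ is empty. Label each $y$ by the projected label of a random neighbor. This satisfies at least a $p/\tau^2$ fraction of the edges in expectation, so $p\le\tau^2\delta$.

When the projected lists are pairwise disjoint, a random $\chi$ leaves the tuple uncovered with probability at least $(1-1/\Delta)^{\sum_i|L_{x_i}|}$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/\Delta)^{(1+\gamma)\Delta}-2\Delta/\tau-\Delta^2\tau^2\delta.$$

Choosing $\Delta$, then $\tau$, then $\delta$ makes this at least $1/e-2\gamma$. So every feasible solution has value at most $(1-1/e+4\gamma)w|X|$.

**Conclusion.** Take $\gamma\le\epsilon/8$. Run the assumed algorithm, and accept if its value exceeds $(1-1/e+\epsilon/2)w|X|$. We never accept when $z\notin\mathcal L$. When $z\in\mathcal L$, the value has mean at least $(1-1/e+\epsilon)w|X|$ and never exceeds $2w|X|$, so we accept with probability at least $\epsilon/4$.

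Running $O(|z|/\epsilon)$ copies in parallel reduces the error below $2^{-|z|}$. Some fixed choice of random bits then works for all inputs of length $|z|$, which gives shallow circuits for $\mathcal L$. ∎
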